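# On Optimal Bounded Bypass, and How to Obtain It from any Deadlock-Free MUTEX Protocol with Safe Registers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Glabbeek, Gorla and Spronck showed that a construction of Bar-David turns any deadlock-free mutual exclusion protocol for $n$ processes into one in which a process is bypassed at most $n(n-1)-1$ times after its first instruction. This needs atomic registers. With safe or regular ones and $n\ge3$, the construction bounds only the bypasses that occur outside certain writes.

We give a different construction, whose registers need only be safe, and which achieves the optimal bound $n-1$ while counting every bypass after the first instruction. It uses registers of $O(\log n)$ bits and comes in two versions. (1) The first adds $n+O(\log n)$ shared bits to the given protocol, and at most 12 accesses to an uncontended passage. (2) The second adds $O(n)$ bits, acquires the given lock at most twice per passage and, even under contention, otherwise adds only $O(1)$ accesses and one local spin.

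Furthermore, for $1\le r\le n-1$, we can also ensure that no single competitor bypasses a process more than $r$ times, by adding $(n-1)/r+O(1)$ accesses per uncontended passage. For deterministic read/write protocols, we prove this optimal up to an additive constant.

Finally, with atomic multi-writer registers, we obtain the bound $n-1$ from $n+2\lceil\log_2 n\rceil+1$ shared bits in total, where $n$ bits are necessary.

## 1. The MUTEX Problem

We consider $n\ge2$ processes $p_0,\dots,p_{n-1}$ that communicate through shared registers, whose names we write in upper case. Processes are sequential and deterministic, never fail, and run at arbitrary speeds.

A process that leaves its non-critical section invokes `lock`, executes its critical section, and invokes `unlock`. We call this a *passage*, and call it *uncontended* if it overlaps no other passage. A process may stay in its non-critical section forever, but every critical section ends. The termination of a `lock` is an *entry*. It is a step of the process, and can be delayed like any other.

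**Definition 1.1.** A *MUTEX protocol* is an implementation of `lock` and `unlock` in which no two processes are in their critical sections at the same time, and every `unlock` terminates.

**Definition 1.2.** A MUTEX protocol is *deadlock-free* if every moment at which some `lock` is running is followed by an entry. It is *starvation-free* if every `lock` terminates.

## 2. Assumptions on the Hardware

We use the model of van Glabbeek, Gorla and Spronck [GGS26], whose register types go back to Lamport [Lam86b]. Reads and writes take time and may overlap, but they do not block each other and always terminate. Wherever we use safe registers, two writes to the same register never overlap, so the following definition suffices.

**Definition 2.1.** A register is *safe* if a read that overlaps no write returns the value last written, or the initial value if there is none. Any other read may return any value of the register's domain.

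**Definition 2.2.** A register is *atomic* if its operations behave as though they took effect at distinct instants, each within the duration of the operation.

Regular and atomic registers are safe, so a protocol that is correct for safe registers is correct for all three types.

An *access* is a read or write of a shared register by `lock` or `unlock`. Local computation is free, so the first instruction of a `lock` is its first access. All registers that we introduce have $O(\log n)$ bits, and logarithms are in base 2.

## 3. Bounded Bypass

Process $p_j$ *bypasses* $p_i$ if an entry of $p_j$ occurs after $p_i$ has completed the first instruction of a `lock` and before that `lock` terminates.

**Definition 3.1.** A MUTEX protocol satisfies *$(f,r)$-bounded bypass* if it is starvation-free and, during each `lock`, the invoking process is bypassed at most $f$ times in total and at most $r$ times by any one process.

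The case $r=f$ is bounded bypass with bound $f$ as defined in [GGS26, Def. 3.1], the strongest property of their hierarchy. They also study two weakenings. The *post-doorway* version starts counting after a bounded initial part of the `lock`. The *intermittent* version suspends counting during a bounded number of writes.

### 3.1. Known Bounds

Bar-David's construction ([Tau06, Exercise 2.34], [Ray13, Sect. 2.2.2]) surrounds an arbitrary deadlock-free protocol with $n$ flags and a turn variable. It adds $O(1)$ accesses to an uncontended passage. Its fairness is determined in [GGS26]:

- With atomic registers it satisfies bounded bypass with bound $n(n-1)-1$, and this is tight (Theorem 4.6).
- With safe or regular registers and $n\ge3$ it satisfies no such bound (Proposition 4.7). It does satisfy the intermittent version, with bound $n^2-2$ outside $n$ writes (Theorem 4.13).

For particular protocols, the bound $n-1$ is classical. Eisenberg and McGuire [EM72] obtain it with atomic three-valued flags that are scanned in cyclic order; see also [Ala05]. Burns [Bur78] obtains linear waiting from test-and-set, by letting the leaving process find a successor and hand over to it. Read/write protocols with such a hand-over search a tree or an array [AHW08, BDH18]. Taubenfeld [Tau16] makes any deadlock-free protocol fair, using atomic registers and inspecting all other processes. First-come-first-served protocols, such as [LH91, DG10], give their guarantee only from the end of a doorway.

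Our contribution is to reach $n-1$, counted from the first instruction, starting from any deadlock-free protocol, with safe registers and with constant overhead.

### 3.2. Limits on any Protocol

Part (a) below is folklore. The need for $n$ registers in (b) holds even for deadlock-freedom [BL93], but we need to know which registers they are.

**Proposition 3.2.** Consider a protocol that uses only read/write registers, possibly atomic, and satisfies $(f,r)$-bounded bypass with $r\ge1$.

(a) We have $f\ge n-1$.

(b) From the initial state, the first instructions of the $n$ processes change $n$ different registers. In particular, there are at least $n$ shared bits.

(c) If one process runs alone from the initial state, then for every $M$ its first $Mr+1$ passages contain at least $M(n-1)$ reads.

*Proof.* We use executions in which accesses do not overlap.

(a) Let every process execute its first instruction before any entry occurs. All of them must enter, and the last one is bypassed at least $n-1$ times. This argument does not depend on the available operations.

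(b) Let $p_i$ execute its first instruction and pause, and let another process $p_j$ run alone. If that instruction left the memory unchanged, then $p_j$ behaves as if $p_i$ were absent. It enters $r+1$ times, a contradiction. So the first instruction of each $p_i$ changes some register $R_i$. If $R_i=R_j$, then $p_j$ overwrites $R_i$ before reading anything, and we reach the same contradiction.

(c) Let $p_j$ run alone, with entries $E_1,E_2,\dots$. Suppose that, for some $s$ and some $i\ne j$, it does not read $R_i$ between $E_s$ and $E_{s+r}$. Insert the first instruction of $p_i$ immediately before $E_s$. The behavior of $p_j$ is unchanged up to $E_{s+r}$, so it bypasses $p_i$ $r+1$ times, a contradiction. Hence $p_j$ reads $n-1$ different registers between $E_s$ and $E_{s+r}$. Summing over $s=1,r+1,\dots,(M-1)r+1$ gives the claim. ∎

The usual way to obtain $f=n-1$ is to ensure $r=1$. By (c), this costs $n-1$ reads per passage on average, even without contention. A read/write protocol of constant cost must therefore let one competitor win repeatedly, while still keeping the total at $n-1$.

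Table 1 summarizes the protocols of this paper.

| Protocol | Own registers | Bypass bound | Own shared bits | Own accesses, uncontended |
|---|---|---|---|---|
| Bar-David | atomic | $n(n-1)-1$ | $n+\lceil\log n\rceil$ | $O(1)$ |
| Bar-David | safe or regular | none for $n\ge3$ | $n+\lceil\log n\rceil$ | $O(1)$ |
| Algorithm 2 | safe | $n-1$ | $n+O(\log n)$ | $O(1)$ |
| Algorithm 3 | safe | $n-1$ | $O(n)$ | $O(1)$ |
| Algorithm 4 | atomic | $n-1$ | $n+2\lceil\log n\rceil+1$ | $O(n)$ |

*Table 1. Algorithms 2 and 3 are taken with $r=n-1$. The first four rows exclude the cost of the given deadlock-free protocol. Algorithm 4 needs no such protocol.*

## 4. On Giving any Deadlock-free Protocol the Optimal Bound

Let DLF be any deadlock-free MUTEX protocol. We use it only through `DLF.lock` and `DLF.unlock`. Its memory is separate from ours and may be of whatever kind DLF needs. Fix an integer $r$ with $1\le r\le n-1$, and put
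$$w=\lceil (n-1)/r\rceil+1,$$
so that $2\le w\le n$. For the total bound alone, take $r=n-1$ and $w=2$.

As in Bar-David's construction, $p_i$ sets FLAG[$i$] to 1 at the start of its `lock` and to 0 at the start of its `unlock`. Following [GGS26], we call these writes W1 and W2. The difference is that acquiring DLF no longer entitles a process to enter. The holder of DLF decides who enters next, and steps back if the decision names someone else.

### 4.1. The Order of Service

A first attempt is to let each decision inspect the flag under a round-robin pointer and advance the pointer by one, as in the deterministic promotion of Hendler and Woelfel [HW11]. This allows $n$ bypasses. Indeed, $p_i$ may complete W1 just after its flag was read as 0 and just before the winner enters, and then $n-1$ further processes get their turn.

To avoid this, we always move the winner to the back of the line, as in least-recently-used ordering [Ara11]. An arbitrary order would take $\Theta(n\log n)$ bits, so we keep at most one process out of its cyclic place.

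For a process ID $a$, let $\mathrm{cyc}(a)$ be the list $(a,a+1,\dots,a+n-1)$, taken modulo $n$.

**Definition 4.1.** A *queue* is a list $\pi=(\pi_1,\dots,\pi_n)$ of all IDs, one of them *marked*, in which the unmarked IDs have the same relative order as in $\mathrm{cyc}(a)$, where $a$ is the first unmarked ID. We define two operations:

- $\mathrm{rot}_m(\pi)$ is $(\pi_{m+1},\dots,\pi_n,\pi_1,\dots,\pi_m)$, with the same ID marked.
- $\mathrm{last}_x(\pi)$ is $\mathrm{cyc}(a)$ with $x$ moved to the end, and with $x$ as its marked ID.

Both operations yield queues. For example, writing a star for the mark,
$$\mathrm{rot}_2(3,4,1^*,0,2)=(1^*,0,2,3,4),\qquad \mathrm{last}_2(1^*,0,2,3,4)=(0,1,3,4,2^*).$$
A queue is determined by $a$, the marked ID and its position. It therefore fits in a register ORDER of $3\lceil\log n\rceil$ bits.

**Algorithm 1.** Choosing the next process. The argument $x$ is the ID of a process known to be running its `lock`.

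```
1  decide(x) :=
2      π ← ORDER;  d ← the marked ID of π
3      for m = 1, …, w do
4          if FLAG[π_m] = 1 then { ORDER ← rot_m(π);  return π_m }
5      if FLAG[d] = 1 then x ← d
6      ORDER ← last_x(rot_w(π));  return x
```

An execution of `decide` is a *decision*. It is *ordinary* if it returns at line 4, and *exceptional* otherwise. In both cases the returned ID is last in the new queue. A decision *misses* $i$ if it reads 0 from FLAG[$i$]. In our protocols decisions never overlap, and nothing else accesses ORDER.

**Lemma 4.2.** Consider a decision that neither misses nor returns $i$.

(a) If it is ordinary, the position of $i$ decreases by at least 1. Moreover, every ID behind $i$ stays behind $i$ and is not returned.

(b) If it is exceptional, the position of $i$ decreases by at least $w-1$.

*Proof.* (a) Let the decision return $\pi_m$. It misses $\pi_1,\dots,\pi_{m-1}$, so $i$ is behind $\pi_m$. The rotation moves $i$, and every ID behind it, forward by $m$ places.

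(b) The decision misses $\pi_1,\dots,\pi_w$. So $i$ is behind them, and the rotation moves it forward by $w$ places. Also $i\ne d$, since $d$ is either missed or returned. Passing from the rotated queue to $\mathrm{cyc}(a)$ preserves the relative order of the unmarked IDs, so only $d$ can get ahead of $i$. Moving the returned ID to the end puts nothing ahead of $i$. ∎

**Lemma 4.3.** Consider a sequence of consecutive decisions. Suppose that none returns $i$, and that none except possibly the first misses $i$. Then there are at most $n-1$ of them, and at most $r$ return the same ID.

*Proof.* After the first decision $i$ is not last, so its position is at most $n-1$. The later decisions can therefore decrease it by at most $n-2$ in total. By Lemma 4.2 each decreases it by at least 1. This proves the first claim.

Let $e$ of the later decisions be exceptional. Then $e(w-1)\le n-2<r(w-1)$, so $e\le r-1$. Once an ID $j$ has been returned, it is behind $i$. By Lemma 4.2(a), ordinary decisions keep it there and do not return it. Hence, if decisions $s<s'$ both return $j$, one of the decisions $s+1,\dots,s'$ is exceptional. So $j$ is returned at most $1+e\le r$ times. ∎

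### 4.2. The Algorithm with Few Bits

The result of a decision is recorded in a register OWNER, which holds an ID or $\bot$. It stands until the chosen process has entered. Thus a flag that is being written cannot lead different processes to conflicting conclusions, which is how Bar-David's construction loses its bound with safe registers.

**Algorithm 2.** Optimal bounded bypass from DLF, with $n+O(\log n)$ further bits.

```
1  Initially FLAG[i] = 0 for all i, OWNER = ⊥, and ORDER is any queue

2  lock(i) :=
3      FLAG[i] ← 1                                   ▷ W1
4      loop
5          await OWNER ∈ {⊥, i}
6          DLF.lock(i)
7          if OWNER = ⊥ then OWNER ← decide(i)
8          if OWNER = i then return
9          DLF.unlock(i)

10 unlock(i) :=
11     FLAG[i] ← 0                                   ▷ W2
12     OWNER ← ⊥
13     DLF.unlock(i)
```

Each test at line 5 reads OWNER once.

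A *session* lasts from the termination of `DLF.lock(i)` to the next invocation of `DLF.unlock(i)`. Sessions are the critical sections of DLF, so they are pairwise disjoint. They contain no waiting, so they are finite. Every critical section of Algorithm 2 lies within a session, which gives mutual exclusion. Clearly `unlock` terminates.

Every write other than W1 lies within a session, and only $p_i$ writes FLAG[$i$]. So writes to the same register never overlap, and a read within a session can overlap no write to its register other than a W1.

**Lemma 4.4.**

(a) When a decision returns $k$, process $p_k$ is running its `lock`.

(b) Decisions and entries alternate as $D_1,E_1,D_2,E_2,\dots$, and $E_s$ is an entry of the process returned by $D_s$.

(c) If OWNER $=k\ne\bot$ at the end of a session, then $p_k$ is running its `lock`.

*Proof.* (a) This is clear if $k$ is the argument of `decide`. Otherwise the decision read 1 from FLAG[$k$]. From an entry until the end of the following W2, $p_k$ is within a session and takes no decision, so such a period is disjoint from our decision. Outside these periods and outside its `lock`, its flag is 0 and is not being written. Hence $p_k$ was running its `lock` at some moment of the read, and it cannot enter before the decision ends.

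(b) Initially OWNER $=\bot$, and no entry is possible while this holds. A decision that returns $k$ is followed, in the same session, by the write of $k$ to OWNER. From then on no decision is taken, and only $p_k$ can enter, until an `unlock` overwrites OWNER. That happens precisely in the session in which $p_k$ enters.

(c) The latest decision returned $k$. The corresponding entry has not occurred, since its session would have overwritten OWNER. Now apply (a). ∎

**Lemma 4.5.** If `DLF.lock` is invoked only finitely often in an execution, then all its invocations terminate.

*Proof.* If one of them ran forever, deadlock-freedom of DLF would force infinitely many others to terminate. ∎

**Lemma 4.6.** Algorithm 2 is deadlock-free.

*Proof.* Suppose that $p_i$ is running its `lock` at time $t$ and that no entry follows. By Lemma 4.4(b), OWNER is written finitely often. Choose $t'\ge t$ after all these writes have ended. Every read of OWNER that starts after $t'$ returns the same value $v$.

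Suppose $v=\bot$. Then $p_i$ cannot be stuck at line 5 or at lines 7–9, so it is running `DLF.lock` at some time after $t'$. Since DLF is deadlock-free, some session starts after $t'$. This session writes OWNER at line 7, a contradiction.

Suppose $v=k\ne\bot$. By Lemma 4.4(c), $p_k$ is running a `lock`, which never terminates. After $t'$, every other process invokes `DLF.lock` at most once, because it then blocks at line 5. No session of $p_k$ can start after $t'$, as it would produce an entry. So $p_k$ also invokes `DLF.lock` at most once more, and by Lemma 4.5 all invocations terminate. But $p_k$ is not blocked at line 5 either. It therefore starts a session after $t'$, a contradiction. ∎

**Theorem 4.7 (Optimal bounded bypass with safe registers).** Let DLF be any deadlock-free MUTEX protocol for $n\ge2$ processes, and let $1\le r\le n-1$. If FLAG, OWNER and ORDER are safe, then Algorithm 2 is a MUTEX protocol that satisfies $(n-1,r)$-bounded bypass.

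It adds at most $n+4\lceil\log(n+1)\rceil$ shared bits to DLF. An uncontended passage makes one call of `DLF.lock`, one call of `DLF.unlock`, and at most $\lceil(n-1)/r\rceil+11$ other accesses.

*Proof.* Let $p_i$ complete W1 at time $t$. Let $E_a,\dots,E_c$ be any initial segment of the entries after $t$ that contains no entry of $p_i$. By Lemma 4.4(b), none of $D_a,\dots,D_c$ returns $i$. The decisions $D_{a+1},\dots,D_c$ lie between $E_a$ and $E_c$. Throughout that period FLAG[$i$] is 1 and is not being written, so they do not miss $i$.

By Lemma 4.3, the segment has at most $n-1$ entries, at most $r$ of them by the same process. By Lemma 4.6, entries keep occurring while $p_i$ is running its `lock`. Hence $p_i$ enters, within the stated bounds.

The space bound is the sum of the register sizes. In an uncontended passage, Lemma 4.4 shows that $p_i$ finds OWNER $=\bot$ and that its decision returns $i$. The decision takes at most $w+3$ accesses, and the other lines take 7. ∎

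By Proposition 3.2(a), the bound $n-1$ cannot be lowered. The dependence on $r$ is tight as well.

**Corollary 4.8.** Let $1\le r\le n-1$. Among protocols that use only atomic read/write registers and satisfy $(n-1,r)$-bounded bypass, the least possible worst-case number of accesses per passage of a process running alone lies between $\lceil(n-1)/r\rceil$ and $\lceil(n-1)/r\rceil+18$.

*Proof.* For the lower bound, let $M$ tend to infinity in Proposition 3.2(c). For the upper bound, take as DLF Lamport's fast protocol [Lam87], which is deadlock-free with atomic registers and makes 7 accesses per passage without contention. ∎

### 4.3. The Algorithm with Local Spinning

Under contention, a passage of Algorithm 2 may acquire DLF many times. We remove this drawback with a hand-over in the style of [Bur78, AHW08]. A process that has to step back joins a set PARKED and waits on its own bit GO[$i$]. A leaving process that finds PARKED nonempty takes the next decision itself.

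**Algorithm 3.** Optimal bounded bypass from DLF, with at most two acquisitions per passage.

```
1  Initially as in Algorithm 2, with GO[i] = 0 for all i and PARKED = ∅

2  lock(i) :=
3      FLAG[i] ← 1                                   ▷ W1
4      DLF.lock(i)
5      if OWNER = ⊥ then OWNER ← decide(i)
6      if OWNER ≠ i then
7          add i to PARKED;  DLF.unlock(i)
8          await GO[i] = 1
9          DLF.lock(i);  GO[i] ← 0

10 unlock(i) :=
11     FLAG[i] ← 0                                   ▷ W2
12     if PARKED = ∅ then OWNER ← ⊥
13     else k ← decide(some member of PARKED);  OWNER ← k
14          if k ∈ PARKED then { remove k from PARKED;  GO[k] ← 1 }
15     DLF.unlock(i)
```

What we said about sessions, mutual exclusion and overlapping accesses applies unchanged. In particular PARKED is accessed only within sessions, so a sequential data structure will do.

We use a standard one. Split the IDs into blocks of at most $\lceil\log n\rceil$, with all but the last block full, and keep one bit mask per block. Store the nonempty blocks as a sparse set [BT93]: an array lists them, a counter gives their number, and a second array gives the place of each in the list. A block that becomes nonempty is appended, and one that becomes empty is replaced by the last one listed. This takes $O(n)$ bits. Adding, removing, testing and finding a member each take $O(1)$ accesses.

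Call $p_i$ *deferred* from the moment it joins PARKED until it resets GO[$i$] at line 9.

**Lemma 4.9.** Process $p_i$ enters only when OWNER $=i$. Moreover, the following hold initially and at the end of every session:

- (I1) If OWNER $=\bot$, then PARKED is empty.
- (I2) PARKED consists of the IDs, other than OWNER, of the deferred processes.
- (I3) GO[$i$] $=1$ if and only if $p_i$ is deferred and OWNER $=i$.

*Proof.* The invariants hold initially, and nothing they mention changes between sessions. We proceed by induction over the sessions.

Suppose that $p_i$ starts a session at line 4, so that it is not deferred. If OWNER $=\bot$, then nobody is deferred, by (I1) and (I2). Thus line 5 preserves the invariants, and it leaves OWNER $\ne\bot$. If now OWNER $\ne i$, then line 7 preserves them and ends the session. Otherwise $p_i$ enters with OWNER $=i$.

Suppose that $p_i$ starts a session at line 9. At the end of its previous session GO[$i$] was 0, and it has since read 1. So a write of 1 began in between. That write belongs to an earlier session and has therefore ended. Only $p_i$ writes 0 to this bit, so GO[$i$] $=1$, and OWNER $=i$ by (I3). Resetting the bit preserves the invariants, and $p_i$ enters.

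Whenever $p_i$ enters, it is thus the owner and is not deferred. So PARKED contains exactly the deferred processes, and all GO bits are 0. From such a state, either branch of lines 12–14 establishes the invariants. ∎

The argument of `decide` is always the ID of a process that is running its `lock`: the caller at line 5, and a deferred process at line 13. A decision in `unlock` comes after W2, and each `unlock` overwrites OWNER with $\bot$ or with the result of that decision. Together with Lemma 4.9, these facts make the proof of Lemma 4.4 valid for Algorithm 3.

**Theorem 4.10 (Optimal bounded bypass with local spinning).** Let DLF be any deadlock-free MUTEX protocol for $n\ge2$ processes, and let $1\le r\le n-1$. If its own registers are safe, Algorithm 3 is a MUTEX protocol that satisfies $(n-1,r)$-bounded bypass and adds $O(n)$ shared bits to DLF.

Every passage acquires and releases DLF at most twice. Outside these calls and line 8, it makes at most $2(n-1)/r+O(1)$ accesses. An uncontended passage acquires DLF once and makes at most $(n-1)/r+O(1)$ other accesses.

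*Proof.* We first prove deadlock-freedom. Suppose that some `lock` is running and no entry follows. Then there are finitely many passages, so by Lemma 4.5 all invocations of `DLF.lock` terminate. Eventually there are no more sessions, and every process running its `lock` is stuck at line 8. Each such process is deferred and has its GO bit at 0, so by (I3) none is the owner. By (I2) PARKED is nonempty, and by (I1) OWNER $=k$ for some ID $k$. By Lemma 4.4(c), $p_k$ is running its `lock`, a contradiction.

The bypass bounds now follow from Lemmas 4.3 and 4.4 exactly as in Theorem 4.7. A passage contains at most two decisions, and an uncontended one contains only one. Outside DLF and line 8, everything else takes $O(1)$ accesses. ∎

**Remark 4.11.** Only $p_i$ reads GO[$i$], and the bit is written at most once during a wait. With atomic accesses, line 8 therefore costs $O(1)$ remote memory references (RMRs) in both the cache-coherent and the distributed shared memory model. So, for $r=n-1$, a protocol with at most $T$ RMRs per passage becomes one with at most $2T+O(1)$.

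The read/write protocol of Anderson and Kim [AK99] takes $O(\log n)$ RMRs per passage, and $O(1)$ without contention. Used as DLF, it yields a protocol with the same asymptotic costs and bypass bound $n-1$. The order $\log n$ is optimal for deterministic read/write protocols [AHW08].

## 5. Doing without DLF when Registers Are Atomic

A deadlock-free read/write protocol needs $n$ registers of its own [BL93]. Applied to such a protocol, Bar-David's construction and those of Section 4 thus use more than $2n$ bits in total. With atomic registers, a single multi-writer register of $\lceil\log n\rceil+1$ bits can replace DLF altogether.

We keep the cyclic priority and the final recheck of Eisenberg and McGuire [EM72]. Their flags need a third value, to tell a process that is merely waiting from one that may be entering. We let a waiting process supply this information on request, through a register BOARD with the $2n$ values $\mathrm{ask}(j)$ and $\mathrm{ack}(j)$.

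The test `first(i)` reads TURN, obtaining some $u$. It then reads the flags of the IDs that precede $i$ in $\mathrm{cyc}(u)$, and succeeds if all of them are 0.

**Algorithm 4.** Optimal bounded bypass with one bit per process and two further registers.

```
1  Initially FLAG[i] = 0 for all i, TURN = 0, and BOARD = ask(0)

2  lock(i) :=
3      FLAG[i] ← 1
4      while not first(i) do
5          if BOARD = ask(i) then BOARD ← ack(i)
6      BOARD ← ask(i)                                ▷ withdraws any ack(i)
7      for each j ≠ i do
8          while FLAG[j] = 1 and (b ← BOARD) ≠ ack(j) do
9              if not first(i) then goto 4
10             if b ≠ ask(j) then BOARD ← ask(j)
11     if not first(i) then goto 4

12 unlock(i) :=
13     TURN ← (i + 1) mod n
14     FLAG[i] ← 0
```

We identify each access with the instant at which it takes effect. A process is *active* from its write at line 6 until it jumps to line 4 or performs the write at line 14. It is *through* during the part of an active period that follows the completion of the **for** loop.

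**Lemma 5.1.** No two processes are through at the same time.

*Proof.* Only $p_j$ writes $\mathrm{ack}(j)$, and it does so only while it is not active. So while $p_j$ is active, FLAG[$j$] $=1$ and BOARD $\ne\mathrm{ack}(j)$.

Suppose that $p_i$ and $p_j$ are both through, and that the current active period of $p_j$ began first. In its own current active period, $p_i$ left the loop at line 8 for $j$. It therefore read FLAG[$j$] $=0$ or BOARD $=\mathrm{ack}(j)$ while $p_j$ was active, a contradiction. ∎

**Lemma 5.2.** Algorithm 4 is deadlock-free.

*Proof.* Suppose that some `lock` is running and no entry follows. Eventually TURN and all flags are constant, and the processes with flag 1 are exactly those running their `lock`. Let $k$ be the first of their IDs in $\mathrm{cyc}(\text{TURN})$. From some later time on, every test `first(k)` succeeds and the tests of all other processes fail.

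From lines 6–11, a process reaches such a test in a bounded number of steps. So every process with flag 1 other than $p_k$ ends up in lines 4–5 forever. Process $p_k$ eventually leaves those lines for good. Since it does not enter, it stays in lines 8–10 forever for one fixed $j$, whose flag is 1.

From then on, the only ask value written is $\mathrm{ask}(j)$. A process $p_h$ with $h\notin\{j,k\}$ writes at most once more, since after that write BOARD never again holds $\mathrm{ask}(h)$. So eventually only $\mathrm{ask}(j)$ and $\mathrm{ack}(j)$ are written. If $p_k$ writes after that, BOARD holds one of these two values forever, and $p_k$ never writes again.

Hence there is a time after which only $p_j$ can write BOARD, while $p_k$ keeps reading $\mathrm{ask}(j)$. A write by $p_j$ would leave $\mathrm{ack}(j)$ there forever, so no such write occurs, and BOARD is constantly $\mathrm{ask}(j)$. But then $p_j$ reads this value at line 5 and does write, a contradiction. ∎

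**Theorem 5.3 (Optimal bounded bypass in almost optimal space).** With atomic registers and $n\ge2$, Algorithm 4 is a MUTEX protocol that satisfies $(n-1,1)$-bounded bypass and uses $n+2\lceil\log n\rceil+1$ shared bits.

*Proof.* A process in its critical section is through, so Lemma 5.1 gives mutual exclusion. The space bound is the sum of the register sizes.

Consider two consecutive entries, by $p_j$ and then $p_k$, that both bypass the same `lock` of $p_i$. Process $p_k$ is through from the start of its final test at line 11 until its entry. By Lemma 5.1, this test starts after $p_j$ has executed lines 13–14. It therefore reads TURN $=(j+1)\bmod n$, and FLAG[$i$] $=1$ throughout the test. Since the test succeeds, $k$ precedes $i$ in $\mathrm{cyc}(j+1)$. Thus
$$0<(i-k)\bmod n<(i-j)\bmod n.$$
The cyclic distance to $i$ strictly decreases from each bypassing process to the next, so no process bypasses $p_i$ twice. By Lemma 5.2, $p_i$ enters. ∎

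By Proposition 3.2(b), this is within $2\lceil\log n\rceil+1$ bits of the minimum. We know of no earlier starvation-free read/write protocol with $n+o(n)$ shared bits.

## 6. Discussion and Conclusions

Every deadlock-free MUTEX protocol can be given bounded bypass in the strongest sense of [GGS26], with the optimal bound $n-1$, by adding safe registers and a constant number of accesses per uncontended passage. The quadratic bound and the need for the intermittent notion are thus features of Bar-David's construction. What has an inherent cost for read/write protocols is limiting each single competitor to $r$ bypasses, and Corollary 4.8 determines that cost up to an additive constant.

Bar-David's construction keeps two advantages: it uses fewer bits than Algorithms 2 and 3, and it acquires DLF exactly once per passage. We leave open whether all the other guarantees of Theorem 4.10 can be met with a single acquisition.

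A second question is the total space needed with safe registers. Lamport's One-Bit protocol is deadlock-free with $n$ safe bits [Lam86a], so Theorem 4.7 gives $2n+O(\log n)$ bits. Theorem 5.3 does not carry over, because an overlapping read of a safe BOARD could return an acknowledgement that nobody wrote.

Unlike the results of [GGS26], those presented here have not also been model checked. They rest on the proofs above, which cover all $n\ge2$.
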